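# On the Advantage of Small Margin Variance in Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Margin theory holds that the error of a voting classifier is governed by its margin distribution rather than its minimum margin, and Gao and Zhou (2013) singled out the average margin and the margin variance. The theoretical support for this view consists mostly of upper bounds. In this paper we compare the errors themselves, for votes of decision trees that fit a noisy sample perfectly in a fixed dimension $d\ge3$. We first prove that nearly maximizing the minimum margin, as AdaBoost and arc-gv do, costs an excess error of at least $\eta^{C}$ when the labels of a tree are flipped with probability $\eta$. We then consider the vote with zero margin variance and the largest average margin, under Euclidean normalization of the weights. We determine its limiting error exactly for a broad class of distributions, and show that every vote with nearly the same average margin and variance has nearly the same error. Its excess error is at most $e^{-1/(8\eta)}$. Thus, with the same trees and zero training error, controlling the margin variance is exponentially better than maximizing the minimum margin.

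*Keywords:* classification, boosting, margin distribution, interpolation

## 1. Introduction

Schapire et al. (1998) explained the resistance of AdaBoost to overfitting by the growth of its margins. Breiman (1999) objected that his algorithm arc-gv achieves a larger minimum margin and still predicts worse. Reyzin and Schapire (2006) replied that the whole margin distribution matters. Gao and Zhou (2013) supported this reply with a margin distribution bound sharper than Breiman's bound. They also proposed to judge a margin distribution by its mean and variance, two statistics that several algorithms optimize (Shen and Li, 2010; Zhang and Zhou, 2014).

However, a smaller upper bound does not imply a smaller error. The difficulty is greatest when boosting continues after a noisy sample has been fitted. At the minimum margin, the empirical term of a margin bound is then zero, while the true error is at least the Bayes risk. The complexity term must absorb the entire error, and a bound known only up to constants says nothing about the excess over the Bayes risk.

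In this paper, we determine whether margin variance matters in this situation. Consider two rules which use the same trees and the same norm, and have no tuning parameter:
$$\min\|f\|\ \text{ subject to }\ y_if(x_i)\ge1,\qquad\qquad \min\|f\|\ \text{ subject to }\ y_if(x_i)=1 .$$
The first maximizes the minimum margin. The second sets the margin variance to zero and maximizes the average margin.

For the Euclidean norm of the weights, we prove that the second rule's score at a new point is asymptotically Gaussian, with the same conditional mean and variance as the label. This gives a closed formula for its error, in the manner of Cover and Hart (1967). Under label noise $\eta$, its excess error is exponentially small in $1/\eta$, whereas that of the first rule is at least a fixed power of $\eta$. The lower bound also holds for the usual convex normalization, and hence for AdaBoost and arc-gv.

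Sections 2 and 3 give notations and background. Section 4 presents the lower bounds for the minimum margin, and Section 5 presents the main results. Section 6 contains the proofs, and Section 7 concludes.

## 2. Notations

Let $\mathcal X=[0,1)^d$ with $d\ge3$, and let $S=\{(x_i,y_i)\}_{i\le m}$ be drawn i.i.d. from a distribution $D$ on $\mathcal X\times\{\pm1\}$. Write $\mu(x)=E[y\mid x]$ and $\eta(x)=(1-|\mu(x)|)/2$. The error of $f$ is $\operatorname{err}(f)=\Pr_D[y\ne\operatorname{sgn}f(x)]$, with $\operatorname{sgn}0=1$, and the Bayes risk is $R^*=E[\eta(x)]$. The average margin and the margin variance on $S$ are $E_S[yf]$ and $V_S[yf]$. The standard normal distribution function is $\Phi$.

Fix $k\ge d$, and let $\mathcal H_k$ be the class of decision trees of depth at most $k$ with tests $x^{(j)}<t$. It contains the products of stumps (Kégl and Busa-Fekete, 2009)
$$h_t(x)=\prod_{j=1}^d\operatorname{sgn}(x^{(j)}-t_j),\qquad t\in[0,1]^d .$$
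For $f=\int\alpha(t)h_t\,dt$, let $\|f\|^2=\int\alpha(t)^2dt$, as in Lin and Li (2008). We consider two normalizations of a vote:
$$\mathcal V_1=\text{the convex hull of }\mathcal H_k,\qquad \mathcal V_2=\{f:\|f\|\le1\}.$$
Let $\rho_1$ and $\rho_2$ be the largest minimum margins on $S$ in these two classes.

For $\omega\in\mathbb Z^d$ with odd entries, put $|\omega|=\prod_j|\omega_j|$ and $\nu_\omega=(2/\pi)^{2d}|\omega|^{-2}$. The functions $e^{i\pi\omega\cdot x}$ form an orthonormal basis of $L_2(\mathcal X)$, and
$$K(x,x')=\int h_t(x)h_t(x')\,dt=\prod_j\big(1-2|x^{(j)}-x'^{(j)}|\big)=\sum_\omega\nu_\omega e^{i\pi\omega\cdot(x-x')}.$$
Thus $K$ is the reproducing kernel of
$$\|f\|^2=\sum_\omega|\hat f_\omega|^2/\nu_\omega=4^{-d}\|\partial_1\cdots\partial_df\|_2^2,$$
where $f$ is extended antiperiodically in each coordinate and $\|\cdot\|_q$ is the Lebesgue norm.

The number of $\omega$ with $|\omega|\le R$ is asymptotic to a constant times $R\ln^{d-1}R$. Hence
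$$Z(b):=\sum_\omega\frac{\nu_\omega}{1+b\nu_\omega}\sim c_d\,b^{-1/2}\ln^{d-1}b .$$
Define $a$ by $aZ(a)=m$, and put $\tau=m/a$ and $L=\ln^{d-1}m$. Then
$$a\asymp m^2/L^2,\qquad Z(ba)/\tau\to b^{-1/2}\quad\text{for each fixed }b>0. \tag{1}$$

Let $f_0$ minimize $\|f\|$ subject to $y_if(x_i)=1$ for all $i$. We call it the *equal-margin vote*. After normalization it has the largest average margin, $\gamma_0=1/\|f_0\|$, among the members of $\mathcal V_2$ with zero margin variance. For $\lambda>0$, let $f_\lambda$ minimize
$$J_\lambda(f)=\|f\|^2+\frac a\lambda\Big((1-E_S[yf])^2+V_S[yf]\Big)=\|f\|^2+\frac1{\lambda\tau}\sum_i(f(x_i)-y_i)^2 .$$

We call $D$ *regular* if $x$ has a density $p$ bounded between two positive constants, and $\sum|\omega|^{\alpha_0}|\hat\mu_\omega|^2<\infty$ for some $\alpha_0>0$. This allows Hölder functions and jumps across polyhedral boundaries. A regular example is the *noisy tree model*: $x$ is uniform, and $y$ is the label $h^*(x)$ of a fixed tree, flipped independently with probability $\eta<1/2$.

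All limits are for $m\to\infty$ with $D$ fixed. The constants $c,C$ depend only on $d$, $k$ and the bounds on $p$, unless stated otherwise.

## 3. Background

Gao and Zhou (2013) bounded the error by the fraction of margins below $\theta$ plus complexity terms of order $\theta^{-2}/m$, up to logarithms and a cross term. Larsen and Schalburg (2025) made this bound tight for finite classes, and Høgsgaard (2026) obtained the tight worst-case bound for AdaBoost. The C-bound of Lacasse et al. (2006) uses the first two moments of the margin. All of these are worst-case upper bounds, and they do not rank two interpolating votes on a given noisy distribution.

We will use the following guarantee on the margins of AdaBoost.

**Theorem 1** (Schapire et al., 1998). *If the base classifiers of AdaBoost have edges $\gamma_1,\dots,\gamma_T$, then its normalized vote satisfies*
$$\Pr_S[yf(x)\le\theta]\le\prod_{t\le T}\sqrt{(1-\gamma_t)^{1-\theta}(1+\gamma_t)^{1+\theta}} .$$

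AdaBoost is consistent when stopped early (Bartlett and Traskin, 2007). Without stopping it can be inconsistent in one dimension (Jiang, 2002), while Wyner et al. (2017) argue from experiments that large trees interpolate harmlessly. Kornowski et al. (2023) obtained an excess error polynomial in the noise for max-margin networks in one dimension.

Interpolation with Sobolev kernels is inconsistent for regression in fixed dimension (Rakhlin and Zhai, 2019; Haas et al., 2023). Mallinar et al. (2022) predicted the limiting variance for power-law spectra from a Gaussian design heuristic, and Theorem 4 confirms that prediction for $K$. In very high dimension, the two rules of Section 1 can coincide (Muthukumar et al., 2021). We show that in fixed dimension they are far apart.

## 4. The Minimum Margin Lower Bounds

The critical margins for the two normalizations are
$$\theta_1(m)=\frac{\ln^{d-1/2}m}{m},\qquad\theta_2(m)=\frac{\ln^{d-1}m}{m}.$$
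Our first bound remains informative at every fixed fraction of these values.

**Theorem 2.** *Let $x$ be uniform, and fix $B\ge1$ and $\iota\in\{1,2\}$. With probability tending to one, every $f\in\mathcal V_\iota$ with minimum margin at least $\theta_\iota(m)/\sqrt B$ satisfies*
$$\Pr_D[yf(x)>0]\ge e^{-CB}.$$

We apply this theorem to the mislabelled examples alone. It then says that a vote with large margins on wrong labels must also predict wrong labels at new points. The next theorem shows that maximal margins are large enough for this to happen.

**Theorem 3.** *There is $\eta_0>0$ such that, in the noisy tree model with $0<\eta\le\eta_0$, for $\iota\in\{1,2\}$ and all large $m$, with probability at least $1/2$,*
$$\rho_\iota\ge\frac{c\,\theta_\iota(m)}{\eta\sqrt{\ln(1/\eta)}} .$$

The exponent $d-1/2$ is that of Tusnády's problem, for which Nikolov's (2017) upper bound was matched by Wei (2026), Wengiel (2026) and Lei (2026). Those results concern colourings. A minimum margin involves all weightings of the sample, and we also need the dependence on $\eta$, so we give a direct proof.

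## 5. Main Results

We begin with the limiting distribution of the scores.

**Theorem 4.** *Let $D$ be regular, let $\lambda\ge0$, and put*
$$s_\lambda(x)^2=\frac{1-\mu(x)^2}{\sqrt{1+4\lambda p(x)}} .$$
*Let $z$ be standard normal and independent of $x$. For all bounded measurable $v$ and bounded continuous $\phi$,*
$$E_D\big[v(x)\phi(f_\lambda(x))\big]\to E\big[v(x)\phi(\mu(x)+s_\lambda(x)z)\big]\quad\text{in probability.}$$
*In particular, $\operatorname{err}(f_0)$ converges in probability to*
$$R_0=E\left[\eta(x)+(1-2\eta(x))\,\Phi\!\left(-\frac{1-2\eta(x)}{2\sqrt{\eta(x)(1-\eta(x))}}\right)\right].$$

The integrand involves neither the dimension nor the density. The fraction in it is the conditional mean of the Bayes classifier's margin divided by its conditional standard deviation.

The same value applies to every vote with nearly the same two margin statistics, however it was obtained.

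**Theorem 5.** *Let $D$ be regular. For every $\epsilon>0$ there is $\delta>0$ such that, for large $m$ and with probability at least $1-\epsilon$, every $f\in\mathcal V_2$ with*
$$E_S[yf]\ge(1-\delta)\gamma_0\quad\text{and}\quad V_S[yf]\le\delta\,E_S[yf]^2$$
*satisfies $|\operatorname{err}(f)-R_0|\le\epsilon$.*

Combining Theorem 4 with Section 4 gives the separation.

**Theorem 6.** *Consider the noisy tree model with $0<\eta\le\eta_0$.*

*(a) The equal-margin vote has zero training error, and*
$$\lim_mE[\operatorname{err}(f_0)]-R^*\le e^{-1/(8\eta)} .$$

*(b) Fix $\iota\in\{1,2\}$ and $\kappa\in(0,1]$. Every rule that returns some $f\in\mathcal V_\iota$ with minimum margin at least $\kappa\rho_\iota$ satisfies*
$$\liminf_mE[\operatorname{err}(f)]-R^*\ge\eta^{C/\kappa^2}.$$

For $\iota=2$ and $\kappa=1$, this compares exactly the two rules of Section 1. When $\eta$ is small, the rule with the larger minimum margin has the larger error. For $\iota=1$ we obtain the following.

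**Corollary 1.** *In the same model, run AdaBoost for at least $Cm^2\ln m$ rounds with a base learner that returns a tree of largest edge in $\mathcal H_k$. Its expected excess error has lower limit at least $\eta^{C}$. The same holds for arc-gv once its minimum margin is at least $\rho_1/4$.*

## 6. Proofs

We first collect the lemmas shared by the proofs. Let $\mathbf K=(K(x_i,x_l))_{i,l}$, and write the label vector as $\mathbf y=\boldsymbol\mu+\xi$, where $\boldsymbol\mu=(\mu(x_i))_i$. Given the inputs, the $\xi_i$ are independent and centred. The smallest value of $\|f\|^2$ with prescribed values $v$ on the sample is $v^\top\mathbf K^{-1}v$. In Lemmas 3–5, $D$ is regular.

**Lemma 1** (PAC-Bayes; Maurer, 2004). *Fix a prior on events in $\mathcal X\times\{\pm1\}$, and let $m\ge8$. With probability at least $1-1/m$, every posterior satisfies*
$$\operatorname{kl}(\hat q\,\|\,q)\le\frac{\mathrm{KL}+\ln(2m^{3/2})}{m}.$$
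*Here $\hat q$ and $q$ are the posterior means of the empirical and true probabilities, and $\mathrm{KL}$ is the divergence of the posterior from the prior.*

Since $\operatorname{kl}(\hat q\|q)\ge\hat q\ln(1/q)-\ln2$, the condition $\hat q\ge1/2$ implies $q\ge\frac15e^{-2\mathrm{KL}/m}$ for large $m$.

**Lemma 2.** $\|g\|_4^4\le C\|g\|_2^3\|g\|$.

*Proof.* Apply the Sobolev embedding $H^{1/4}\subset L_4$ of the circle in each coordinate, using Minkowski's inequality. This gives $\|g\|_4^2\le C\sum|\omega|^{1/2}|\hat g_\omega|^2$, and Hölder's inequality finishes the proof. ∎

For $\delta>0$, let $K^\delta$ be the kernel with eigenvalues $\nu_\omega/(1+\delta a\nu_\omega)$. It reproduces the norm $\|g\|_\delta^2=\|g\|^2+\delta a\|g\|_2^2$, its diagonal equals $Z(\delta a)$, and $K-K^\delta$ is positive semidefinite.

**Lemma 3.** *There are events $\mathcal E$, determined by the inputs and of probability tending to one, such that $E[1_{\mathcal E}\,\boldsymbol\mu^\top\mathbf K^{-1}\boldsymbol\mu]=o(a)$. Moreover, for fixed $\epsilon\le1/2$, the eigenvalues $\chi$ of $\mathbf K$ satisfy*
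$$E\Big[1_{\mathcal E}\sum_{\chi<\epsilon\tau}\chi^{-1}\Big]\le(C\epsilon+o(1))\,a .$$

*Proof.* Let $r_i$ be half the $\ell_\infty$ distance on the torus from $x_i$ to its nearest neighbour. The product tents of radius $r_i$ at $x_i$, continued antiperiodically, have disjoint supports and squared norms at most $r_i^{-d}$. Hence
$$v^\top\mathbf K^{-1}v\le\sum_i v_i^2r_i^{-d}.$$
Let $\mathcal E=\{\min_ir_i^d\ge m^{-3}\}$. Since $\Pr[r_i^d<u\mid x_i]\le Cmu$, we have $\Pr[\mathcal E]\to1$ and $E[1_{\mathcal E}r_i^{-d}\mid x_i]\le Cm\ln m$. On $\mathcal E$ all eigenvalues are at least $m^{-3}$.

Let $\mu'$ be the part of $\mu$ with $|\omega|\le\sqrt m$. Then $\|\mu'\|^2\le Cm$ and $\|\mu-\mu'\|_2^2=O(m^{-\alpha_0/2})$. Interpolating $\mu-\mu'$ by tents proves the first claim.

For $m^{-3}\le\epsilon\le1/2$, choose $b$ with $z:=Z(ba)=2\epsilon\tau$. Then $b\asymp\epsilon^{-2}$. Let $O$ be the off-diagonal part of the Gram matrix of $K^b$. The number of eigenvalues of $\mathbf K$ below $z/2$ is at most $16z^{-4}\operatorname{tr}O^4$.

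A closed walk of length four without loops has four, three or two distinct vertices. The eigenvalues of $K^b$ sum to $z$ and are at most $1/(ba)$. Using Lemma 2 for the walks with two vertices, we get
$$E\operatorname{tr}O^4\le C\Big(\frac{m^4z}{(ba)^3}+\frac{m^3z^2}{(ba)^2}+\frac{m^2z^2}{(ba)^{3/2}}\Big).$$
By (1), the expected number of eigenvalues below $\epsilon\tau$ is therefore at most $Cm(\epsilon^2+\epsilon/L)$. Summing over $O(\ln m)$ dyadic ranges gives the bound $Ca(\epsilon+\ln m/L)$. Finally $\ln m/L\to0$, because $d\ge3$. ∎

**Lemma 4.** *For every $\epsilon>0$ there is $\delta>0$ such that, for large $m$ and with probability at least $1-\epsilon$, every $g$ with $\|g\|^2\le\delta a$ and $\sum_ig(x_i)^2\le\delta m$ satisfies $\Pr_D[|g|>\epsilon]\le\epsilon$.*

*Proof.* Fix $\beta<1$ and write $g=g_1+g_2$, where $g_1$ contains the frequencies with $\beta a\nu_\omega>1$. There are at most $2\beta aZ(\beta a)\le3\sqrt\beta\,m$ of these. The remaining eigenvalues sum to at most $2Z(\beta a)$, and $\|g_2\|_2^2\le\delta/\beta$. Symmetrization and contraction give
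$$E\sup_gE_S|g_2|\le C\sqrt{\delta/\beta}+C\sqrt{\delta aZ(\beta a)/m}\le C\sqrt{\delta/\beta}.$$
So with probability at least $1-\epsilon/2$, each set $\{|g_1|>\epsilon/2\}$ has empirical measure at most $C\epsilon^{-2}\sqrt{\delta/\beta}$. These sets lie in a class of VC-dimension $O(\sqrt\beta\,m)$. With probability tending to one, their true measures therefore exceed the empirical ones by at most $C\beta^{1/4}$. Chebyshev's inequality handles $g_2$. Choose $\beta$ small, and then $\delta$. ∎

The next lemma is the core of Theorem 4. For $\lambda>0$, define
$$P(x)=\min_{w\in\mathbb R^m}\Big\{\Big\|K(x,\cdot)-\sum_iw_iK(x_i,\cdot)\Big\|^2+\tau\sum_i\lambda w_i^2\Big\}. \tag{2}$$
The minimizer $w=w(x)$ satisfies $f_\lambda(x)=\sum_iw_iy_i$.

**Lemma 5.** *Let $x\sim p$ be independent of $S$, and let $v$ be bounded and measurable. Then, in probability,*
$$\frac{P(x)}\tau\to u(x):=\frac{1+\sqrt{1+4\lambda p(x)}}{2p(x)},\qquad\max_i|w_i|\to0,\qquad\sum_iw_i^2v(x_i)\to\frac{v(x)}{\sqrt{1+4\lambda p(x)}} .$$
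*The same holds with $m-1$ sample points.*

*Proof.* We use the leave-one-out method of random matrix theory (Silverstein and Bai, 1995). We prove the first limit more generally when $\lambda=\lambda(\cdot)$ is measurable and bounded between positive constants, with $\lambda(x_i)$ in (2). In Steps 1–3 we replace $K$ and $\|\cdot\|$ by $K^\delta$ and $\|\cdot\|_\delta$ for a fixed $\delta<1$, and constants may depend on $\delta$ and $\lambda$.

*Step 1: concentration.* The optimal residual $g=g_x=K^\delta(x,\cdot)-\sum_iw_iK^\delta(x_i,\cdot)$ satisfies $g(x)=P(x)$ and
$$\langle g,\varphi\rangle_\delta+\sum_iw_i\varphi(x_i)=\varphi(x)\quad\text{for all }\varphi. \tag{3}$$
Also $\|g\|_\delta^2\le P(x)\le Z(\delta a)\le C\tau$. Therefore $\|g\|_2^2\le C\tau/a$, and Lemma 2 gives $\|g\|_4^4\le C\tau^4/(mL)$.

Let primes denote quantities computed without $x_m$. The rank-one update formulas are
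$$w_m=\frac{g'_x(x_m)}{\tau\lambda(x_m)+P'(x_m)},\qquad g'_x-g_x=w_mg'_{x_m},\qquad P'(x)-P(x)=w_mg'_x(x_m).$$
Since $x_m$ is independent of $g'_x$, these formulas and the Efron–Stein inequality give, uniformly in $x$,
$$E\sum_iw_i^4\le C/L,\qquad\operatorname{Var}P(x)\le mE(P'(x)-P(x))^2\le C\tau^2/L. \tag{4}$$

*Step 2: a deterministic equation.* For bounded $V\ge0$, let $G_V$ solve $\langle G_V,\varphi\rangle_\delta+a\int VG_V\varphi=\varphi(x)$ for all $\varphi$. Put
$$\Gamma_V(x)=\frac{G_V(x)}\tau=\frac1\tau\max_\varphi\frac{\varphi(x)^2}{\|\varphi\|_\delta^2+a\int V\varphi^2}.$$
This is decreasing in $V$, and again $\|G_V\|_2^2\le C\tau/a$.

Let $u_m(x)=E[P(x)]/\tau$ and $V_m=p/(\lambda+u_m)$. The sum in (3) has expectation
$$a\,E\int\frac{p\,g'_x\,\varphi}{\lambda+P'/\tau}.$$
Replace $P'/\tau$ by $u_m$, and then $g'_x$ by $g_x$. By (4) and Cauchy–Schwarz, the change is $o(\sqrt{a\tau})\|\varphi\|_2=o(\sqrt\tau)\|\varphi\|_\delta$. Hence $\|Eg_x-G_{V_m}\|_\delta=o(\sqrt\tau)$. Evaluating at $x$ gives, uniformly,
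$$u_m=\Gamma_{V_m}+o(1). \tag{5}$$

*Step 3: solving the equation.* We claim that if $W_m\ge0$ are uniformly bounded and $W_m\to W$ in measure, then $\Gamma_{W_m}\to(\delta+W)^{-1/2}$ in measure.

For a constant $b\ge0$ we have
$$G_b(x')=\sum_\omega\gamma_\omega e^{i\pi\omega\cdot(x'-x)},\qquad \gamma_\omega=(\nu_\omega^{-1}+(\delta+b)a)^{-1},$$
so $\Gamma_b\to(\delta+b)^{-1/2}$ by (1). Write $G_b(x')^2/\|G_b\|_2^2=\pi_m(x'-x)$, which is a probability density on the torus. Its Fourier coefficient at the $j$th unit vector $e_j$ is $\sum\gamma_\omega\gamma_{\omega+2e_j}/\sum\gamma_\omega^2$.

For fixed $q$, the terms with $|\omega_j|\le q$ carry a fraction $O_q(1/\ln m)$ of the denominator. For all other terms, $\gamma_{\omega+2e_j}/\gamma_\omega=1+O(1/q)$. The coefficient thus tends to $1$, and $\pi_m$ is an approximate identity.

Testing the equations for $G_b$ and $G_{W_m}$ against each other gives $G_{W_m}(x)-G_b(x)=a\int(b-W_m)G_bG_{W_m}$. Therefore
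$$|\Gamma_{W_m}-\Gamma_b|^2\le C\,\pi_m*(b-W_m)^2\to C(b-W)^2\quad\text{in }L_1 .$$
Letting $b$ run over a fine grid proves the claim.

Now put $\mathsf T(U)=(\delta+p/(\lambda+U))^{-1/2}$. Suppose that $(u_m-U)_+\to0$ in measure for some bounded $U\ge0$. Apply the claim to $W_m=\min(V_m,p/(\lambda+U))$. By (5) and monotonicity, $(u_m-\mathsf TU)_+\to0$ in measure. Lower bounds propagate in the same way.

Start from $U=\delta^{-1/2}$ above and $U=0$ below. At each point, $\mathsf T$ is increasing, concave, bounded and positive at $0$. Both sequences of iterates therefore converge to its unique fixed point $u^\delta$. With (4), this shows that $P(x)/\tau\to u^\delta(x)$. As $\delta\to0$, $u^\delta$ tends to the positive root $u$ of $pu^2=\lambda+u$.

*Step 4: removing $\delta$.* Add $x_0=x$ to the sample. Let $\Lambda=\operatorname{diag}(\tau\lambda(x_i))$ and $R=(I+\Lambda^{-1/2}\mathbf K\Lambda^{-1/2})^{-1}$, and define $R^\delta$ from $K^\delta$ in the same way. Then
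$$R_{00}=\frac{\lambda(x)}{\lambda(x)+P(x)/\tau},\qquad\text{and }R_{0i}=-w_iR_{00}\text{ for }i\geq1\text{ when }\lambda\text{ is constant}. \tag{6}$$
Split $K-K^\delta$ according to whether $a\nu_\omega>\delta^{-1/3}$. For large $m$, the first part has rank at most $3\delta^{1/6}m$, and the second has diagonal at most $2\delta^{1/3}\tau$. Since $0\preceq R^\delta-R\preceq I$,
$$\|R^\delta-R\|_{\rm F}^2\le\operatorname{tr}(R^\delta-R)\le C\delta^{1/6}m,$$
with $C$ independent of $\delta$. By exchangeability, row $0$ of $R^\delta-R$ has expected squared length at most $C\delta^{1/6}$. Letting $m\to\infty$ and then $\delta\to0$ in (6) proves the first two limits.

Finally, take $\lambda(\cdot)=\lambda+sv(\cdot)$ for small $|s|$. By (2), $P(x)/\tau$ is concave in $s$, with supergradient $\sum_iw_i^2v(x_i)$ at $s=0$. It converges for each $s$ to a differentiable function of $s$. Bounding the supergradient by the difference quotients on both sides shows that it converges to $v(x)\,\partial u/\partial\lambda$, which is the third limit. ∎

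**Lemma 6.** *(a) For each $r\ge1$ there is a space $\mathcal W_r\subset L_2(\mathcal X)$ of dimension $\asymp r^{d-1}2^r$, with an orthonormal basis whose squares sum to $\dim\mathcal W_r$ at every point. Each box $[0,t)$ is the disjoint union of a set whose indicator lies in $\mathcal W_r$ and a "rim" of volume at most $Cr^{d-1}2^{-r}$.*

*(b) (Blei et al., 2007) The functions $\sum c_t1_{[0,t)}$ with $\sum|c_t|\le1$ have $L_2$ metric entropy at most $C\epsilon^{-1}\ln^{d-1/2}(1/\epsilon)$ at scale $\epsilon\le1/2$.*

*Proof of (a).* Let $\mathcal W_r$ be spanned by the dyadic boxes of volume at least $2^{-r}$, with the tensor Haar basis. Binary expansion splits $[0,t)$ into dyadic boxes, at most one for each list of side lengths. Those of volume below $2^{-r}$ form the rim. ∎

### 6.1. Proof of Theorem 2

Rescale $f$ so that its minimum margin is $1$. For a parameter $A\ge1$, we construct a prior and a posterior such that, for large $m$,
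$$\mathrm{KL}\le CAm,\qquad\hat q\ge\tfrac34-4e^{-cA^2/B},\qquad q\le\Pr_D[yf>0]+4e^{-cA^2/B}+o(1). \tag{7}$$
Taking $A$ to be a large multiple of $B$, Lemma 1 then proves the theorem.

*The case $\iota=2$.* Here $\|f\|^2\le CBa$. We perturb $f$ by Gaussian noise, following Langford and Shawe-Taylor (2002). Put $\sigma^2=Ba/(Am)$. Under the prior, $g$ is a centred Gaussian process with covariance $\sigma^2K$. Under the posterior, it has mean $f$ and covariance $\sigma^2K^{\delta}$ with $\delta=A^2$. The event is $\{yg(x)>1/2\}$. Then
$$\mathrm{KL}\le\frac{\|f\|^2}{2\sigma^2}+\frac12\sum_\omega\ln(1+A^2a\nu_\omega)=\frac{\|f\|^2}{2\sigma^2}+\frac12\int_0^{A^2a}Z(b)\,db\le CAm .$$
The posterior variance at each point is $\sigma^2Z(A^2a)\le2B/A^2$, which gives (7).

*The case $\iota=1$.* Here $f=\sum c_t1_{[0,t)}$ with $\sum|c_t|\le W:=C\sqrt B/\theta_1(m)$.

Round the corners down to a dyadic grid of spacing about $m^{-3}$. With probability tending to one, no grid slab contains two sample points. Rounding then changes $f$ by more than $1/4$ at no more than $4dW=o(m)$ sample points, and on a set of measure $o(1)$. It suffices to approximate the rounded $f$ within $1/4$.

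Choose $r$ with $\dim\mathcal W_r\asymp Am$, and let $\varpi\asymp L^2/(Am)$ bound the volume of a rim. By Chernoff's bound, with probability tending to one every grid rim contains at most $2\varpi m$ sample points. Write $f=f'+f''$, where $f'\in\mathcal W_r$ and $f''$ is the combination of the rims.

As in Schapire et al. (1998), draw $N=\lceil Am/\ln m\rceil$ rims independently with probabilities $|c_t|/W$, using the empty set for the remaining probability. Let $g''$ be $W/N$ times their signed sum, and let $U$ be $1/N$ times their unsigned sum. There are at most $e^{CAm}$ outcomes, and
$$E\|g''-f''\|_2^2\le\sigma^2:=W^2\varpi/N\asymp B/A^2 .$$

By Lemma 6(b), the possible $f$ have a $\sigma$-net of size $e^{CAm}$. Subtract all possible $g''$ from this net and project onto $\mathcal W_r$. This gives a fixed $2\sigma$-net of size $e^{CAm}$ for the possible $f'$.

Let $g'$ be $f'$ plus an isotropic Gaussian in $\mathcal W_r$ with pointwise variance $\sigma^2$. The prior draws the rims uniformly and centres the Gaussian at a uniform point of the net. Hence $\mathrm{KL}\le CAm$. The event is
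$$\{y(g'+g'')(x)>1/2,\ U(x)\le16\varpi\}.$$
The condition on $U$ fails on an expected fraction at most $1/8$ of the sample.

At each $x$, the probability that $U(x)\le16\varpi$ and $|g'+g''-f|(x)\ge1/4$ is at most $4e^{-c/\sigma^2}$. If $EU(x)\le32\varpi$, this follows from the Gaussian tail and Bernstein's inequality, since $W/N\to0$. Otherwise it follows from Chernoff's bound for $U(x)$, since $N\varpi\to\infty$. This gives (7). ∎

### 6.2. Proof of Theorem 3 for $\iota=2$

Put $\beta=A\eta\ln(1/\eta)$ for a large constant $A$, and take $\eta_0$ so small that $\beta\le1/2$. Let $\lambda=\beta^{-2}-\beta^{-1}$, so that $u=1/\beta$ in Lemma 5, and let $M=\mathbf K(\mathbf K+\lambda\tau I)^{-1}$. By Lemma 5 and (6), $M_{ii}\to\beta$ and $\max_{l\ne i}|M_{il}|\to0$ in probability.

Since $\operatorname{Var}\xi_i\le4\eta$, the vector $M\xi/\beta$ has an interpolant with expected squared norm at most
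$$\frac{4\eta\,E\operatorname{tr}M}{\beta^2\lambda\tau}\le C\eta\beta a .$$
This vector differs from $\xi$ by $W\xi$, where $W=M/\beta-I$. We now correct the large entries of $W\xi$.

Take a function $\phi$ that vanishes on $[-1/8,1/8]$ and satisfies $|\phi(s)-s|\le1/4$, $|\phi'|\le1$ and $|\phi''|\le C$. Conditionally on the inputs, let
$$o_i=\phi((W\xi)_i)-E\phi((W\xi)_i).$$
Since $(W\xi)_i$ is centred, $|(W\xi)_i-o_i|\le1/2$ for every $i$.

We have $\sum_lM_{il}^2\le M_{ii}$. So all but an expected $o(m)$ rows of $W$ have entries $o(1)$ and give $\operatorname{Var}(W\xi)_i\le C/(A\ln(1/\eta))$. The other rows give variance at most $\beta^{-2}$. For large $A$, Bernstein's inequality yields $E\sum_i o_i^2\le\eta^{10}m$.

For a unit vector $v$, resampling $\xi_l$ changes $\langle v,o\rangle$ by at most
$$2\big|(W^\top\operatorname{diag}(\phi'(W\xi))\,v)_l\big|+C\sum_i|v_i|W_{il}^2 .$$
The matrices $W$ and $(W_{il}^2)$ have operator norms at most $\beta^{-1}$ and $\beta^{-2}$. The Efron–Stein inequality therefore gives $\operatorname{Cov}(o)\preceq C\eta^{-4}I$, conditionally on the inputs.

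Split the spectrum of $\mathbf K$ at $\eta^7\tau$ and apply Lemma 3:
$$E[1_{\mathcal E}\,o^\top\mathbf K^{-1}o]\le\big(\eta^3+C\eta^{-4}(\eta^7+o(1))\big)a .$$
The vector $\boldsymbol\mu+M\xi/\beta-o$ is within $1/2$ of $\mathbf y$ in every entry. By Lemma 3 and Markov's inequality, with probability at least $1/2$ it has an interpolant with $\|f\|^2\le C\eta^2\ln(1/\eta)\,a$. Normalizing this interpolant and using (1) proves the claim. ∎

### 6.3. Proof of Theorem 3 for $\iota=1$

For a vector $v$ indexed by distinct points, let the *cost* $|v|_\square$ be the least value of $\sum|c_B|$ over combinations $\sum c_B1_B$ of axis-parallel boxes with values $v$. Degenerate boxes are allowed, so $|v|_\square\le\sum|v_i|$. On a finite set, each box is a combination of trees in $\mathcal H_d$ with total weight at most $2^d$.

A *shape* of level $r$ is a vector $s\in\mathbb Z_{\ge0}^d$ with $\sum s_j=r$. For a set $\mathcal S$ of such shapes, define
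$$\Delta(u)=\sum_{s\in\mathcal S}\prod_j(1-2^{s_j}|u_j|)_+,\qquad N(u)=\#\{s\in\mathcal S:|u_j|\le2^{-s_j}\text{ for all }j\},$$
$$\mathsf c(u)=\max\Big\{1,\ \sum_j\min\big(r,\lfloor\log_2(1/|u_j|)\rfloor\big)-r\Big\}.$$
Counting shapes gives $N\le C\mathsf c^{d-1}$. For $q\ge2$, the set $\{\mathsf c=q\}$ has volume at most $C(r+q)^{d-1}2^{-r-q}$ in $[-3,3]^d$. Put $M=(\log_2r)^{2d}$ and $\tilde N=\min(N,M)$. Then $2^r\int N1[N>M]$ decays faster than every power of $r$. Moreover,
$$\int N(u-t)N(u-t')\,du\le C2^{-r}\min(\mathsf c(t-t'),r)^{d-1}. \tag{8}$$

To see (8), consider shapes $s,s'$ whose boxes at $t,t'$ meet and whose coordinatewise minimum has sum $r-i$. The intersection has volume at most $C2^{-r-i}$. There are at most $C\min(\mathsf c(t-t')+i,r)^{d-1}$ possible minima, and at most $(i+1)^{2d}$ pairs for each. Now sum over $i$. All these bounds persist if the boxes defining $N$ are dilated by $3$.

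The next lemma saves a factor $\sqrt r$ over the direct representation of a sum of tents. It uses random Riesz products, in the spirit of Kahane (1985) and Temlyakov (1995).

**Lemma 7.** *Let $r$ be large and $1\le Q\le r^d$. Let $z_1,\dots,z_n\in\mathcal X$ be distinct, and let $I\subset[n]$ satisfy $|I|\le2Q2^r$ and*
$$\sum_{i\in I}\tilde N(z_i-t)\tilde N(z_i-t')\le C_0Q\min(\mathsf c(t-t'),r)^{d-1}\quad\text{for all }t,t'\in[-1,1]^d, \tag{9}$$
*where $C_0\ge1$ is a constant. Let $e\in[-1,1]^I$ and $\delta=\sum|e_i|/(2Q2^r)$. For independent uniform signs $\sigma_i$,*
$$E\Big|\Big(\sum_{i\in I}\sigma_ie_i\Delta(z_l-z_i)\Big)_{l\le n}\Big|_\square\le C\delta^{1/(8d)}\,2^r\sqrt{Qr^{d-2}}+r^{-10d}(2^r+n).$$

*Proof.* Differentiation gives $\Delta(x)=2^r\int1[t\le x]\psi(t)\,dt$ with $|\psi|=N$ almost everywhere. Clipping $\psi$ to $\tilde\psi\in[-M,M]$ changes the cost by $o(r^{-10d}2^r)$. Put $a_i(t)=e_i\tilde\psi(t-z_i)$ and $Y=\sum\sigma_ia_i$ on $[-1,1]^d$. It remains to bound the cost of $2^r\int1[t\le x]Y(t)\,dt$.

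This cost is at most $2^r\|Y\|_1\le C2^r\delta Qr^{d-1}$, which suffices when $\delta\le r^{-2d}$. Assume therefore that $\delta>r^{-2d}$.

Let $T_1$ be the set where $\sum a_i^2\le\delta^{1/(2d)}Qr^{d-1}$, and let $T_2$ be its complement. By (8), $T_2$ has volume at most $C\sqrt\delta$. We treat these sets separately, with $u=\delta^{1/(2d)}\ge1/r$ on $T_1$ and $u=1$ on $T_2$. For $t,t'$ in the same set, (9) and Cauchy–Schwarz give
$$\Gamma:=\sum_i|a_i(t)a_i(t')|\le C_0Q\min(\mathsf c^{d-1},ur^{d-1}),\qquad\mathsf c=\mathsf c(t-t').$$
Define $\beta^{-2}=4C_0Qr^{d-2}\sqrt u$. Since $d\ge3$, we have $\beta M\le1$ and
$$\beta^2\Gamma\le\min\big(\mathsf c/4,\ \mathsf c^{d-1}/\sqrt r\big). \tag{10}$$

Fix a large integer $J=J(d)$ and distinct $b_1,\dots,b_J\in[0,1]$. By Vandermonde's determinant, there are $c_j$ with $\sum_jc_jb_j^q=1[q=1]$ for $0\le q<J$. Set
$$X(t)=\beta^{-1}\sum_jc_j\prod_i\big(1+b_j\beta\sigma_ia_i(t)\big).$$
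Each product is nonnegative with mean $1$, so $E|X(t)|\le C/\beta$. Using $X$ in place of $Y$ therefore has expected cost at most $C2^r\sqrt{Qr^{d-2}}\,(\delta^{1/(8d)}+\sqrt\delta)$.

The difference $H=X-Y$ contains only monomials of degree at least $J$ in the signs. By orthogonality,
$$|EH(t)H(t')|\le C\beta^{-2}(\beta^2\Gamma)^Je^{\beta^2\Gamma}.$$
We integrate this over $t'$. By (9), at most $C_0Qr^{d-1}$ of the $a_i(t)$ are nonzero, so $\{t':\Gamma>0\}$ has volume at most $CQr^{2d}2^{-r}$. Where $\mathsf c\le(\log_2r)^2$, (10) gives $\beta^2\Gamma\le r^{-1/4}$. The remaining region contributes at most
$$C\beta^{-2}\sum_{q>(\log_2r)^2}(r+q)^{d-1}2^{-r-q}q^Je^{q/4}.$$
For large $J$, the whole integral is therefore at most $r^{-30d}2^{-r}$. Schur's test yields $E\langle H,\varphi\rangle^2\le r^{-30d}2^{-r}\|\varphi\|_2^2$ on each of the two sets.

Let $\Pi$ be the projection onto $\mathcal W_r$, rescaled to $[-1,1]^d$. By Lemma 6(a), $E\|\Pi H\|_1\le r^{-14d}$, and
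$$E\Big|\int1[t\le z_l]\,(H-\Pi H)(t)\,dt\Big|\le r^{-14d}2^{-r}\quad\text{for each }l.$$
Represent the part $\Pi H$ directly and correct the rest point by point. After multiplication by $2^r$, both costs are absorbed by the last term of the lemma. ∎

**Lemma 8.** *Fix $\eta\le1/4$. Let $x_1,\dots,x_n$ be i.i.d. uniform, and let $e\in\{0,1\}^n$ be a fixed vector supported on a set $I_0$ of size $\lceil2\eta n\rceil$. For large $n$,*
$$E\min\big\{|v|_\square:\max_i|v_i-e_i|\le1/4\big\}\le\frac{C\eta\sqrt{\ln(1/\eta)}}{\theta_1(n)}.$$

*Proof.* We fit $e^{(0)}=e$ and then successive residuals $e^{(j)}$, using fresh binary digits of the first coordinate at each stage. Put $\ell=\log_2n$. For $0\le j\le\lceil2d\log_2\ell\rceil$, let
$$q_j=\Big\lfloor\frac{\ell}{10(j+1)^2}\Big\rfloor,\qquad b_0=0,\qquad b_{j+1}=b_j+q_j+1\le\ell/5 .$$

*One stage.* In stage $j$, the first $b_j$ digits of $x_i^{(1)}$ determine a strip, and the next digit gives a sign $\sigma_i$. Let $z_i$ be $x_i$ with its first coordinate replaced by the binary fraction formed by the following $q_j$ digits. The target $e^{(j)}$ will depend only on the strips and the other coordinates. Hence the signs are independent of the strips, the $z_i$ and $e^{(j)}$.

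For $j\ge1$ let $I_j=[n]$ and $A_j=A$, and let $A_0=A\ln(1/\eta)$, where $A$ is a large constant. Choose $r$ so that
$$Q:=|I_j|\,2^{-b_j-r}\quad\text{is within a factor }2\text{ of}\quad\frac{\ell^{d-1}}{A_j(j+1)^4}.$$
Let $\mathcal S$ consist of the shapes of level $r$ with $s_1\le q_j$. Then $\ell/2\le r\le\ell$, $Q\ge\ell^{3/2}$ and $|\mathcal S|\ge c\ell^{d-1}/(j+1)^2$.

With probability at least $1-n^{-2}$, the hypotheses of Lemma 7 hold in every strip, with $I$ the part of $I_j$ in that strip. The size bound follows from Chernoff's bound. For (9), dilate the boxes by $3$. This allows us to replace $z_i$ by its untruncated, uniform version, and $t,t'$ by points of the $2^{-r}$-grid, which changes $\mathsf c$ by $O(1)$. The terms are then independent and at most $M^2$, and (8) bounds the mean of their sum. Bernstein's inequality gives failure probability $e^{-cQ/M^2}$ for each of polynomially many cases. If the hypotheses fail, we fit the current target point by point and stop.

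For a target $e$ supported on $I_j$, sum over the $i\in I_j$ in the strip of $l$ and set
$$F_l=\frac{\sigma_l}{|\mathcal S|}\sum_i\sigma_ie_i\Delta(z_l-z_i)=e_l+\zeta_l+\zeta'_l .$$
Here $\zeta_l$ collects the terms $i\ne l$ with $\Delta$ replaced by $\min(\Delta,M)$, and $\zeta'_l$ is the excess. If $\max|e_i|\le\ell$, our bound on $\int N1[N>M]$ gives $E\sum|\zeta'_l|\le n\ell^{-9d}$. By (9) with $t=t'=z_l$, the symmetric weights $\min(\Delta(z_l-z_i),M)^2/|\mathcal S|^2$ have sum at most $C/A_j$ over $i$.

For a given strip and sign, a box in the variable $z$ pulls back to a box in $x$. When $\max|e_i|\le1$, Lemma 7 and concavity across the strips therefore give
$$E_\sigma|F|_\square\le C\Big(\frac{\sum|e_i|}{|I_j|}\Big)^{1/(8d)}\frac{(j+1)^4\sqrt{A_j}\,|I_j|}{\ell^{d-1/2}}+Cn\ell^{-10d}. \tag{11}$$

*Stage $0$.* By (11), its cost is within the bound of the lemma. Let $-e^{(1)}_l$ be $\zeta_l$ minus its clipping to $[-1/4,1/4]$. Then $F-\zeta'+e^{(1)}$ is within $1/4$ of $e$, so it remains to bound $E|e^{(1)}|_\square$. Each $\zeta_l$ is sub-Gaussian with variance proxy $C/A_0$. For large $A$, the following therefore holds with $j=1$:
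$$\frac1n\,E\sum_l|e^{(j)}_l|^{16d}\le\eta_j^{16d},\qquad\eta_j=2^{1-j}\eta. \tag{12}$$

*Stages $j\ge1$.* Fit the entries larger than $\ell\eta_j$ point by point, at expected cost at most $n\ell^{1-16d}$. Apply the stage to the remaining vector, and put $e^{(j+1)}=-\zeta$. Khintchine's and Jensen's inequalities, with the bound on the weights, give
$$E_\sigma\sum_l|\zeta_l|^{16d}\le(C/A)^{8d}\sum_i|e^{(j)}_i|^{16d}.$$
For large $A$, (12) thus passes to $j+1$.

To bound the cost, split the target into the entries of size at most $\eta_j$ and those of size in $(2^{i-1}\eta_j,2^i\eta_j]$, $i\ge1$. By (12), the $i$th part occupies an expected fraction at most $2^{-16d(i-1)}$ of the indices. Since $F$ is linear in the target, (11) gives
$$E|F|_\square\le C(j+1)^4\eta_j\,n/\ell^{d-1/2}+Cn\ell^{1-10d}.$$
The first terms sum to $C\eta/\theta_1(n)$. The last residual is fitted point by point, at expected cost $O(n\ell^{-2d})$. All remaining terms add up to $o(1/\theta_1(n))$. ∎

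*Proof of Theorem 3.* Condition on the leaf of $h^*$ containing each point and on the set of flipped labels. With probability tending to one, each leaf holds a number of points proportional to its volume, of which a fraction at most $2\eta$ are flipped. Apply Lemma 8 in each leaf, with $e$ the indicator of the flipped labels. The values $h^*(x_i)(1-2v_i)$ have margin at least $1/2$, and their expected cost is at most $C\eta\sqrt{\ln(1/\eta)}/\theta_1(m)$. Markov's inequality and normalization complete the proof. ∎

### 6.4. Proof of Theorems 4 and 5

*The case $\lambda>0$.* Write $f_\lambda=f^\mu+f^\xi$, according to $\mathbf y=\boldsymbol\mu+\xi$. Comparing $f^\mu$ with the interpolant of $\boldsymbol\mu$ gives
$$\|f^\mu\|^2+\frac1{\lambda\tau}\sum_i(f^\mu(x_i)-\mu(x_i))^2\le\boldsymbol\mu^\top\mathbf K^{-1}\boldsymbol\mu,$$
and the right side is $o(a)$ in probability. Apply Lemma 4 to $f^\mu-\mu'$, with $\mu'$ from the proof of Lemma 3. It follows that $f^\mu(x)\to\mu(x)$ in probability.

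Given the inputs, $f^\xi(x)=\sum_iw_i(x)\xi_i$ is a sum of independent centred terms. By Lemma 5 with $v=1-\mu^2$, these terms are uniformly small and their variances sum to $s_\lambda(x)^2+o(1)$. Lindeberg's theorem gives the Gaussian limit.

Now take two independent test points, and apply Lemma 5 to the indicators of the cells of a fixed partition. Each weight vector has asymptotically all of its squared length in the cell of its own test point. Refining the partition shows that the covariance of the two scores tends to zero, so they are asymptotically independent. Hence the variance of $E_D[v\phi(f_\lambda)]$ tends to zero, which gives convergence in probability.

*The case $\lambda=0$.* For every $f$,
$$J_\lambda(f)-J_\lambda(f_\lambda)=\|f-f_\lambda\|^2+\frac1{\lambda\tau}\sum_i(f-f_\lambda)(x_i)^2 . \tag{13}$$
For $f=f_0$, the left side equals $\mathbf y^\top(\mathbf K^{-1}-(\mathbf K+\lambda\tau I)^{-1})\mathbf y$. Its conditional expectation given the inputs is at most
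$$\boldsymbol\mu^\top\mathbf K^{-1}\boldsymbol\mu+\sum_\chi\frac{\lambda\tau}{\chi(\chi+\lambda\tau)} .$$
For $\lambda\le1/8$, split the spectrum at $\lambda^{1/3}\tau$. Lemma 3 gives
$$E\big[1_{\mathcal E}(J_\lambda(f_0)-J_\lambda(f_\lambda))\big]\le(C\lambda^{1/3}+o(1))\,a. \tag{14}$$
By (13), (14) and Lemma 4, $f_0(x)-f_\lambda(x)$ tends to zero in probability as $m\to\infty$ and then $\lambda\to0$. Since $s_\lambda\to s_0$, the limit law holds for $f_0$.

This law has no atom at zero, because $s_0(x)=0$ forces $|\mu(x)|=1$. The formula for $R_0$ now follows from $|\mu|=1-2\eta$ and $s_0^2=4\eta(1-\eta)$. This proves Theorem 4.

*Uniformity.* Rescale a vote $f$ of Theorem 5 to have average margin $1$. For $\delta\le1/5$,
$$J_\lambda(f)\le J_\lambda(f_0)+3\delta\|f_0\|^2+\delta a/\lambda .$$
By Lemma 3, $\|f_0\|^2/a$ is bounded in probability. Choose $\lambda$ small and then $\delta$ small. By (13), (14) and Lemma 4, all such $f$ are simultaneously as close in measure to $f_\lambda$, and hence to $f_0$, as we wish. Since the limit law of $f_0$ has no atom at zero, their errors are within $\epsilon$ of $R_0$. ∎

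### 6.5. Proof of Theorem 6 and Corollary 1

For (a), put $z=(1-2\eta)/(2\sqrt{\eta(1-\eta)})$. Then $z^2\ge1/(4\eta)-1$, and Theorem 4 bounds the limiting excess by $\Phi(-z)\le\frac12e^{-z^2/2}\le e^{-1/(8\eta)}$.

For (b), condition on the set of flipped labels. It has size $n=(1+o(1))\eta m$ with probability tending to one. Its examples are i.i.d., with $x$ uniform and label $-h^*(x)$. We have $\theta_\iota(n)\sim\theta_\iota(m)/\eta$. By Theorem 3, with probability at least $1/2-o(1)$, the returned vote has margin at least $\theta_\iota(n)/\sqrt B$ on all these examples, where $B=C\kappa^{-2}\ln(1/\eta)$.

Theorem 2 holds uniformly over votes, so it applies to this subsample even though $f$ depends on all of $S$. It gives
$$\Pr_D[h^*(x)f(x)<0]\ge\eta^{C/\kappa^2}.$$
The excess error is at least $1-2\eta$ times this probability. Enlarging $C$ proves (b).

For the corollary, every distribution on $S$ admits a tree with edge at least $\rho_1$. With $\theta=\rho_1/4$, the logarithm of the $t$th factor in Theorem 1 is
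$$\int_0^{\gamma_t}\frac{\theta-s}{1-s^2}\,ds\le\frac{\theta\gamma_t-\gamma_t^2/2}{1-\theta^2}\le-\frac{\rho_1^2}4 .$$
After more than $4\rho_1^{-2}\ln m$ rounds, the minimum margin therefore exceeds $\rho_1/4$. Fitting the labels point by point shows that $\rho_1\ge c/m$. Now apply (b) with $\kappa=1/4$. ∎

## 7. Conclusion

We have compared two ways of optimizing margins by their actual errors. Among votes of trees that fit noisy labels perfectly, a nearly maximal minimum margin forces an excess error at least polynomial in the noise rate. Zero margin variance with the largest average margin gives an exponentially small excess, which we computed exactly. In this setting, the two statistics proposed by Gao and Zhou (2013) determine the error near their optimum, and for small noise they select a better classifier than the minimum margin does.

The results are asymptotic and require $d\ge3$ and trees of depth at least $d$. The lower bound covers both normalizations, but the exact law is proved only for the Euclidean one. It remains open whether the best zero-variance vote in the convex hull obeys the same law.
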